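\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Lap}{Lap}

\title{Private Agnostic Learning Beyond Halfspaces:\\
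The Gaussian Rate under Every Strongly Log-Concave Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that polynomials approximate Lipschitz and Gaussian-smoothed functions at the Gaussian rate under every strongly log-concave distribution, in every dimension and with sharp constants. For example, under a $1$-strongly log-concave measure, degree $p$ achieves squared error $\E\|\nabla f\|^2/(p+1)$. From this we obtain a purely differentially private agnostic learner that uses the monomial basis and does not know the marginal. It learns every class of surface area $\Gamma$ to error $\OPT+\alpha$ in time $d^{\widetilde O(\Gamma^2/\alpha^2)}$. Under well-conditioned log-concave marginals and at fixed accuracy, it learns intersections of $m$ halfspaces in time $d^{\widetilde O(\log m)}$, all convex sets in time $2^{\widetilde O(\sqrt d)}$, and polynomial threshold functions of constant degree in polynomial time. Under arbitrary isotropic log-concave marginals it learns every class of bounded surface area in time $2^{\widetilde O(\sqrt d)}$. To our knowledge, these guarantees are new even without privacy.
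\end{abstract}

\section{Introduction}

Polynomial regression is the main general tool for agnostic learning. Let $P$ be a distribution of labeled examples in $\R^d\times\{\pm1\}$ with input marginal $\mu$, and let $\cC$ be a class of classifiers. An \emph{agnostic} learner must return a classifier $h$ with
\[
\err_P(h)\le\OPT+\alpha,\qquad \OPT=\inf_{f\in\cC}\err_P(f).
\]
\citet{KKMS} showed that $L_1$ regression does so in time $d^{O(p)}$ if polynomials of degree $p$ approximate every member of $\cC$ in $L_1(\mu)$. For Gaussian $\mu$ the required degree is well understood. \citet{KOS} bounded it in terms of the surface area $\Gamma$ of the class, and \citet{PSW} improved the bound to $\widetilde O(\Gamma^2/\alpha^2)$. This one theorem covers halfspaces, their intersections, convex sets and polynomial threshold functions (PTFs).

Both proofs rest on the Hermite expansion, which is not available for other marginals. The degree bounds we know of for non-product log-concave marginals restrict the concept to the few directions on which it depends, and approximate it there \citep{KKMS,KKM,CKKMS,KW}. They grow at least polynomially with the number of directions. For an intersection of $m$ halfspaces they give degree $\mathrm{poly}(m)$ in place of $\log m$, and they do not help with concepts that use all $d$ directions.

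\citet{RSS} recently brought differential privacy (DP) \citep{DMNS} to this setting. They privately learn halfspaces under the Gaussian, and under any log-concave marginal that is \emph{known} to the learner. They need to know $\mu$ in order to build an orthonormal basis, in which the approximating polynomials have bounded coefficients. They ask whether one basis can serve a large family of marginals, and whether classes other than halfspaces can be learned efficiently and privately. We study the two problems together.
\begin{quote}
\emph{Can a private learner that does not know the marginal match the Gaussian guarantees, for general concept classes, on a large family of non-product marginals?}
\end{quote}

\subsection*{Our Results}

The answer is yes for strongly log-concave marginals. Table~\ref{tab:results} lists our guarantees, all of which are achieved by one algorithm that satisfies pure DP.

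\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Unknown marginal} & \textbf{Benchmark} & \textbf{Degree $p$, up to a constant}\\
\midrule
Strongly log-concave & All classifiers, smoothed at scale $\sigma$ & $\sigma^{-2}\log(1/\alpha)$\\[2pt]
Strongly log-concave & Surface area $\Gamma$ & $\Gamma^2\alpha^{-2}\log(1/\alpha)$\\[2pt]
$\kappa$-conditioned & Intersections of $m$ halfspaces & $\kappa\log m\cdot\alpha^{-2}\log(1/\alpha)$\\[2pt]
$\kappa$-conditioned & Convex sets & $\kappa\sqrt d\cdot\alpha^{-2}\log(1/\alpha)$\\[2pt]
$\kappa$-conditioned & Degree-$r$ PTFs & $\kappa\,(r/\alpha)^{O(r)}$\\[2pt]
Isotropic log-concave & All classifiers, smoothed at scale $\sigma$ & $\sigma^{-2}\alpha^{-1/2}\sqrt{d\log d}$\\[2pt]
Isotropic log-concave & Surface area $\Gamma$ & $\Gamma^2\alpha^{-5/2}\sqrt{d\log d}$\\
\bottomrule
\end{tabular}
\caption{\small Guarantees of Theorems~\ref{thm:smoothed} and~\ref{thm:classes}. In each row, $n=(d+p)^{O(p)}/\eps$ samples and $\mathrm{poly}(n)$ time suffice for excess error $\alpha$ under $\eps$-DP. The first five rows assume a mean of norm at most $\sqrt d$.}
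\label{tab:results}
\end{table}

\medskip\noindent\textbf{Approximation at the Gaussian rate.}
Our main theorem, in Section~\ref{sec:approx}, says that the Gaussian is the hardest strongly log-concave measure for two basic approximation problems. If $\mu$ is $1$-strongly log-concave on $\R^d$, then every Lipschitz $f$ satisfies
\begin{equation}\label{eq:intro}
\min_{\deg q\le p}\ \E_\mu(f-q)^2\le\frac{\E_\mu\|\nabla f\|^2}{p+1}.
\end{equation}
If $f$ is a $[-1,1]$-valued function smoothed by Gaussian noise of variance $\sigma^2$, the left side is at most $(1+\sigma^2)^{-(p+1)}$. The proof uses no basis and no product structure.

\medskip\noindent\textbf{Private learning with an unknown marginal.}
In Section~\ref{sec:learner} we show that the approximating polynomials can be chosen with bounded coefficients in the monomial basis. This gives a private learner with error at most $\OPT_\sigma+\alpha$, where
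\begin{equation}\label{eq:optsigma}
\OPT_\sigma=\inf_{f:\R^d\to\{\pm1\}}\ \Pr[f(X+\sigma G)\ne Y],\qquad (X,Y)\sim P,\quad G\sim\mathcal N(0,I_d).
\end{equation}
This is the smoothed benchmark of \citet{CKKMS}, who take the infimum over concepts of low intrinsic dimension and bounded surface area. Here it runs over \emph{all} measurable classifiers.

\medskip\noindent\textbf{Classes beyond halfspaces.}
Section~\ref{sec:classes} compares $\OPT_\sigma$ with the usual $\OPT$ and derives the remaining rows. For intersections of $m$ halfspaces, the dependence of the degree on $m$ drops from polynomial to logarithmic.

\begin{remark}
The Gaussian belongs to all three families, so Gaussian lower bounds apply. Statistical query algorithms need complexity $d^{\Omega(r^2/\alpha^2)}$ for degree-$r$ PTFs \citep{DKPZ}, whose Gaussian surface area is $O(r)$ \citep{Kane}. For such algorithms the second row is therefore optimal up to the logarithm. Convex sets need $2^{\Omega(\sqrt d)}$ samples for any algorithm \citep{KOS}.
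\end{remark}

\begin{remark}
Our learner is improper. We determine the exponent of $d$ only up to a constant factor, whereas \citet{RSS} preserve it exactly. Without strong log-concavity our bounds are subexponential, and for a single halfspace at fixed accuracy the polynomial bound of \citet{KKMS} remains better than the last row.
\end{remark}

\noindent\textbf{Notation.}
A probability measure with density $e^{-V}$, where $V:\R^d\to(-\infty,\infty]$, is \emph{$\lambda$-strongly log-concave} if $V(x)-\lambda\|x\|^2/2$ is convex. When $\lambda$ is omitted it equals $1$. The measure is \emph{$\kappa$-conditioned} if $V\in C^2(\R^d)$ and $I\preceq\nabla^2V\preceq\kappa I$, and \emph{isotropic} if it has mean $0$ and covariance $I$. The space $\cP_p$ of polynomials of degree at most $p$ has dimension $D_p=\binom{d+p}{p}$, and $\Pi_p$ is the orthogonal projection onto it in $L_2(\mu)$. For independent $X\sim\mu$ and $G\sim\mathcal N(0,I_d)$, let $Z_s=X+\sqrt s\,G$, let $\mu_s$ be its law, and put
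\[
H_s\varphi(x)=\E\,\varphi(x+\sqrt s\,G),\qquad Q_sh(z)=\E[h(X)\mid Z_s=z].
\]
We write $C$ for a sufficiently large universal constant. Standard facts, including the definition of DP, are collected in Appendix~\ref{app:aux}.

\section{Polynomial Approximation at the Gaussian Rate}\label{sec:approx}

In this section we prove the approximation theorem behind all our learners.

\begin{theorem}[Sharp polynomial approximation]\label{thm:approx}
Let $\mu$ be $\lambda$-strongly log-concave on $\R^d$, with $\lambda>0$, and let $p\ge0$ be an integer.
\begin{enumerate}
\item[(i)] For every $s>0$ and every bounded measurable $\varphi$,
\[
\|H_s\varphi-\Pi_pH_s\varphi\|_{L_2(\mu)}\le(1+\lambda s)^{-(p+1)/2}\,\|\varphi\|_{L_2(\mu_s)}.
\]
\item[(ii)] For every Lipschitz $f$,
\[
\|f-\Pi_pf\|_{L_2(\mu)}^2\le\frac{\E_\mu\|\nabla f\|^2}{\lambda(p+1)}.
\]
\end{enumerate}
\end{theorem}

Neither constant can be improved: take $\mu=\mathcal N(0,I/\lambda)$ and let $\varphi$ or $f$ approach a suitably scaled Hermite polynomial of degree $p+1$. For $p=0$, part (ii) is the Poincar\'e inequality of \citet{BL76}, and part (i) follows from \citet{KO}. For $p=1$, part (ii) is due to \citet{CFM}.

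The error $h$ of the best approximation is orthogonal to $\cP_p$, and we show that any such $h$ is hard to predict from a slightly noisy copy of $X$. Under \emph{very large} noise this follows from a Taylor expansion, with constants that depend badly on the dimension but with the correct rate of decay. A monotone quantity carries the rate, without the constants, down to small noise.

By rescaling we take $\lambda=1$. Until the last step of the proof we also assume that $\mu$ has compact support. For a bounded function $h$, write
\[
N_h(s)=\E\,(Q_sh(Z_s))^2,\qquad \cE_h(s)=\E\,\|\nabla Q_sh(Z_s)\|^2 .
\]
Let $\rho_s=e^{-V_s}$ be the density of $\mu_s$ and let $L_s=\Delta-\nabla V_s\cdot\nabla$. Expectations of functions of $z$ are taken under $\mu_s$.

\subsection{Evolution with the Noise Level}

The two derivative formulas in the next proof are those of \citet{KP}, who used them to show that $\cE_h/N_h$ is non-increasing for log-concave $\mu$. We rederive them, keeping the curvature term.

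\begin{lemma}\label{lem:evolution}
For bounded $f,h$ and $s>0$,
\begin{align}
\frac{d}{ds}\E[Q_sf\,Q_sh]&=-\E\ip{\nabla Q_sf}{\nabla Q_sh}=\E[(L_sQ_sf)\,Q_sh],\label{eq:first}\\
\frac{d}{ds}\big[(1+s)\,\cE_h(s)\big]&\le-(1+s)\,\E\,(L_sQ_sh)^2.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Given $Z_s=z$, the law of $X$ is proportional to $e^{-\|x-z\|^2/(2s)}\mu(dx)$, so it is $(1+1/s)$-strongly log-concave. Differentiation in $z$ gives
\begin{equation}\label{eq:tweedie}
\nabla Q_sh(z)=\frac{\Cov(h(X),X\mid z)}{s},\qquad
\nabla^2V_s(z)=\frac Is-\frac{\Cov(X\mid z)}{s^2}\succeq\frac I{1+s},
\end{equation}
where the inequality uses $\Cov(X\mid z)\preceq\frac s{1+s}I$ from Fact~\ref{fact:slc}.

Every spatial derivative of $Q_sh$ or of $\nabla^2V_s$ is a polynomial in $1/s$ and in conditional moments of the bounded pair $(h(X),X)$. These derivatives are therefore bounded, locally uniformly in $s$. Moreover, $\nabla V_s$ grows linearly and $\rho_s$ has Gaussian tails. This justifies the differentiations under the integral and the integrations by parts below.

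Let $\Box=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$, and put $u=Q_sh$ and $v=Q_sf$. Both $\rho_s$ and $u\rho_s$ solve the heat equation $\partial_s=\frac12\Delta$. Hence $\Box u=0$, and likewise $\Box v=0$. For a function $F(s,z)$ we have $\E[L_sF]=0$, and so
\[
\frac d{ds}\E F=\E\big[\partial_sF+\tfrac12\Delta F\big]=\E[\Box F].
\]
The product rule $\Box(uv)=u\,\Box v+v\,\Box u-\ip{\nabla u}{\nabla v}$ gives the first equality in \eqref{eq:first}. The second is integration by parts.

Differentiating $\Box u=0$ gives $\Box\,\partial_iu=-\ip{\nabla\partial_iV_s}{\nabla u}$. By the product rule and then Bochner's formula (Fact~\ref{fact:bochner}),
\[
\cE_h'=-\E\|\nabla^2u\|_F^2-2\,\E\ip{\nabla^2V_s\nabla u}{\nabla u}
=-\E(L_su)^2-\E\ip{\nabla^2V_s\nabla u}{\nabla u}.
\]
By \eqref{eq:tweedie}, the last expectation is at least $\cE_h/(1+s)$. This proves \eqref{eq:second}.
\end{proof}

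\subsection{From Large Noise to Small Noise}

\begin{lemma}\label{lem:infinity}
If $h$ is bounded and orthogonal to $\cP_p$ in $L_2(\mu)$, then $N_h(s)=O(s^{-(p+1)})$ as $s\to\infty$. The implied constant may depend on $\mu$ and $h$.
\end{lemma}

\begin{proof}
Suppose that $\|X\|\le b$ almost surely. For $\zeta\in\mathbb C$ and $g\in\R^d$, set
\[
W_h(\zeta,g)=\E\Big[h(X)\exp\big(\zeta\ip Xg-\zeta^2\|X\|^2/2\big)\Big].
\]
The substitution $z=\sqrt s\,g$ gives $N_h(s)=\E_G[W_h(\zeta,G)^2/W_1(\zeta,G)]$ with $\zeta=s^{-1/2}$.

The coefficient of $\zeta^j$ in the exponential is a polynomial of degree at most $j$ in $X$. Hence the entire function $W_h(\cdot,g)$ vanishes to order $p+1$ at the origin. For real $\zeta\in(0,1]$, the Schwarz lemma and a pointwise bound give
\[
|W_h(\zeta,g)|\le\zeta^{p+1}\|h\|_\infty\,e^{b\|g\|+b^2/2},\qquad W_1(\zeta,g)\ge e^{-b\|g\|-b^2/2}.
\]
The claim follows because $\E\,e^{3b\|G\|}$ is finite.
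\end{proof}

\begin{proposition}\label{prop:decay}
If $h$ is bounded and orthogonal to $\cP_p$ in $L_2(\mu)$, then for every $s>0$,
\[
N_h(s)\le(1+s)^{-(p+1)}\,\|h\|_{L_2(\mu)}^2.
\]
\end{proposition}

\begin{proof}
Assume $h\neq0$ in $L_2(\mu)$. Gaussian convolution is injective on finite signed measures, so $N_h(s)>0$ for all $s$. By \eqref{eq:first}, $N_h'=-\cE_h$. Define the \emph{frequency}
\[
\omega(s)=\frac{(1+s)\,\cE_h(s)}{N_h(s)}=-\frac{d\log N_h(s)}{d\log(1+s)}.
\]
With $u=Q_sh$, inequality \eqref{eq:second} gives
\[
\omega'\le\frac{1+s}{N_h^2}\Big(\cE_h^2-N_h\,\E(L_su)^2\Big)\le0.
\]
The last step is Cauchy--Schwarz applied to $\cE_h=-\E[u\,L_su]$.

Suppose that $\omega(s_0)<p+1$ for some $s_0$. Since $\omega$ is non-increasing,
\[
N_h(s)\ge N_h(s_0)\Big(\frac{1+s_0}{1+s}\Big)^{\omega(s_0)}\qquad\text{for all }s\ge s_0,
\]
which contradicts Lemma~\ref{lem:infinity}. Thus $\omega\ge p+1$ everywhere, and $(1+s)^{p+1}N_h(s)$ is non-increasing. Jensen's inequality gives $N_h\le\|h\|_{L_2(\mu)}^2$, so the limit of this function as $s\downarrow0$ is at most $\|h\|^2_{L_2(\mu)}$.
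\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Norms without a subscript on functions are those of $L_2(\mu)$.

\emph{Part (i).} The function $h=H_s\varphi-\Pi_pH_s\varphi$ is bounded on the support of $\mu$ and orthogonal to $\cP_p$. Hence
\[
\|h\|^2=\E[h(X)\varphi(Z_s)]=\E[Q_sh(Z_s)\,\varphi(Z_s)]\le\sqrt{N_h(s)}\,\|\varphi\|_{L_2(\mu_s)},
\]
and Proposition~\ref{prop:decay} gives the claim.

\emph{Part (ii).} Let $h=f-\Pi_pf$ and $A=\E_\mu\|\nabla f\|^2$. Fact~\ref{fact:slc}, applied to the conditional law of $X$, gives $\E\Var(f(X)\mid Z_s)\le sA$. We use this bound twice.

First, \eqref{eq:tweedie} and $\Cov(X\mid z)\preceq sI$ give $\|\nabla Q_sf(z)\|^2\le\Var(f(X)\mid z)/s$, so $\cE_f(s)\le A$. Integrating \eqref{eq:second} then yields
\[
\int_0^\infty(1+s)\,\E(L_sQ_sf)^2\,ds\le A.
\]
Second, $Q_sf(Z_s)\to f(X)$ in mean square as $s\downarrow0$. Therefore $\E[Q_sf\,Q_sh]=\E[Q_sf(Z_s)h(X)]$ tends to $\E_\mu[fh]=\|h\|^2$. As $s\to\infty$ it tends to $0$, by Proposition~\ref{prop:decay}. Integrating \eqref{eq:first}, and using Cauchy--Schwarz and the proposition once more,
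\[
\|h\|^2=-\int_0^\infty\E[(L_sQ_sf)\,Q_sh]\,ds
\le\sqrt A\,\Big(\int_0^\infty\frac{N_h(s)}{1+s}\,ds\Big)^{1/2}
\le\frac{\sqrt A\,\|h\|}{\sqrt{p+1}}.
\]

\emph{Unbounded support.} Conditioning $\mu$ on a ball preserves strong log-concavity, so both parts hold for the conditioned measures. The squared distance from a function $F$ to $\cP_p$ is $\E F^2-w^\top\Sigma^{-1}w$, where $\Sigma$ is the Gram matrix of the monomials and $w$ lists their inner products with $F$. The measure $\mu$ has all moments and an invertible Gram matrix. As the radius of the ball grows, both sides of each inequality therefore converge to their values under $\mu$, by dominated convergence.
\end{proof}

\section{Private Learning with an Unknown Marginal}\label{sec:learner}

We now turn Theorem~\ref{thm:approx} into a private learner. As in \citet{RSS}, we need bounded features and a public ball that contains the coefficients of a good polynomial. Both will be independent of the marginal.

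\begin{theorem}[DP learner against all smoothed classifiers]\label{thm:smoothed}
Let $d\ge2$, $\alpha,\beta\in(0,1/2]$ and $\sigma,\eps\in(0,1]$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\mu$ is strongly log-concave with $\|\E_\mu X\|\le\sqrt d$, and $p=\lceil C\sigma^{-2}\log(1/\alpha)\rceil$.
\item[(b)] $\mu$ is isotropic and log-concave, and $p=\lceil C\sigma^{-2}\alpha^{-1/2}\sqrt{d\log d}\,\rceil$.
\end{enumerate}
For each case there is an $\eps$-DP algorithm, independent of $\mu$, with the following guarantee. Given
\[
n=(d+p)^{O(p)}\,\frac{\log^2(1/\beta)}{\eps}
\]
i.i.d.\ samples from any $P$ with marginal $\mu$, it runs in time $\mathrm{poly}(n)$ and returns $h$ with $\err_P(h)\le\OPT_\sigma+\alpha$ with probability at least $1-\beta$.
\end{theorem}

\subsection{The Algorithm}

Let $\gamma=\alpha/4$, and let $K=O(\log d)$ be the constant in Fact~\ref{fact:kls}. Define the clipping radius by
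\[
B=\sqrt{2d}+\sqrt{2\log(1/\gamma)}\quad\text{in case (a)},\qquad
B^2=d+2\sqrt{Kd/\gamma}\quad\text{in case (b)}.
\]
The features are the clipped monomials
\[
\psi(x)=(x^a)_{|a|\le p}\cdot\mathbf 1\{\|x\|\le B\},\qquad\text{so that}\qquad\|\psi(x)\|_1\le T:=D_pB^p .
\]
Algorithm~\ref{alg:main} minimizes $\mathcal L(v)=\E|\ip v{\psi(X)}-Y|$ over the Euclidean ball of radius $R=2D_p(6\sqrt d/\sigma)^p$. It follows the pattern of regression, thresholding and validation used by \citet{RSS}, with a simpler optimizer.

\begin{algorithm}[t]
\caption{Private $L_1$ regression on clipped monomials}\label{alg:main}
\begin{algorithmic}[1]
\State Set $M=3T\sqrt{D_p}/\eps$, $k=\lceil\frac2\gamma\log\frac2\beta\rceil$, $n_0=\lceil(RM/\gamma)^2\rceil$ and $n_1=\lceil C(\gamma\eps)^{-2}\log\frac k\beta\rceil$.
\For{$j=1,\dots,k$}
\State $v_1\gets0$.
\For{$i=1,\dots,n_0$}
\State On a fresh example $(x,y)$, release $g_i=\sgn(\ip{v_i}{\psi(x)}-y)\,\psi(x)+\Lap(2T/\eps)^{\otimes D_p}$.
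\State $v_{i+1}\gets$ projection of $v_i-\frac R{M\sqrt{n_0}}g_i$ onto the ball of radius $R$.
\EndFor
\State Let $\bar v$ average $v_1,\dots,v_{n_0}$, draw $\tau\sim\mathrm{Unif}[-1,1]$, and set $h_j(x)=\sgn(\ip{\bar v}{\psi(x)}-\tau)$.
\State On each of $n_1$ fresh examples, release $\mathbf 1\{h_j(x)\ne y\}+\Lap(1/\eps)$. Let $e_j$ be the average.
\EndFor
\State \Return the $h_j$ with the smallest $e_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first bound the coefficients. Half of the smoothing pays for approximation, and the other half controls the derivatives of the polynomial.

\begin{lemma}[Bounded monomial coefficients]\label{lem:coeff}
Let $t,\sigma\in(0,1]$, and let $\nu$ be $t$-strongly log-concave with $\E_\nu\|X\|^2\le2d$. For every measurable $\varphi:\R^d\to[-1,1]$ there is $q\in\cP_p$ whose monomial coefficients have Euclidean norm at most $R$ and which satisfies
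\[
\|H_{\sigma^2}\varphi-q\|_{L_2(\nu)}\le e^{-t\sigma^2p/8}.
\]
\end{lemma}

\begin{proof}
Let $s=\sigma^2/2$. By the computation in \eqref{eq:tweedie}, $\nu_s$ is $\lambda$-strongly log-concave with $\lambda=t/(1+ts)\ge2t/3$. Let $q_0$ be the projection of $H_s\varphi$ onto $\cP_p$ in $L_2(\nu_s)$. Then $\|q_0\|_{L_2(\nu_s)}\le1$, and Theorem~\ref{thm:approx}(i) gives
\[
\|H_s\varphi-q_0\|_{L_2(\nu_s)}\le(1+t\sigma^2/3)^{-p/2}\le e^{-t\sigma^2p/8}.
\]
Set $q=H_sq_0\in\cP_p$. The error bound follows because $H_sH_s=H_{\sigma^2}$ and $H_s$ is a contraction from $L_2(\nu_s)$ to $L_2(\nu)$.

For fixed $x$, the normalized Hermite coefficients of $g\mapsto q_0(x+\sqrt s\,g)$ are $s^{|a|/2}\partial^aq(x)/\sqrt{a!}$. By Parseval's identity,
\[
\sum_{|a|\le p}\frac{s^{|a|}}{a!}\big(\partial^aq(x)\big)^2=\E\,q_0(x+\sqrt s\,G)^2.
\]
The right side has mean at most $1$ for $x\sim\nu$. By Markov's inequality, it is at most $2$ at some point $x_0$ with $\|x_0\|\le3\sqrt d$. Every Taylor coefficient $\partial^aq(x_0)/a!$ then has magnitude at most $\sqrt2\,s^{-p/2}$. The monomial coefficients of $(x-x_0)^a$ have $\ell_1$ norm at most $(4\sqrt d)^p$. Those of $q$ therefore have $\ell_1$ norm at most $\sqrt2\,D_p(4\sqrt{2d}/\sigma)^p\le R$.
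\end{proof}

In case (b), clipping has a second role besides privacy. Inside the clipping ball, $\mu$ is dominated by a multiple of a strongly log-concave measure.

\begin{lemma}\label{lem:comparator}
In both cases, $\min_{\|v\|\le R}\mathcal L(v)\le2\,\OPT_\sigma+2\gamma$.
\end{lemma}

\begin{proof}
Fix a classifier $f$. Let $F=H_{\sigma^2}f$ and $\Omega=\{x:\|x\|\le B\}$. Since $|F|\le1$,
\[
\E|F(X)-Y|=1-\E[YF(X)]=2\Pr[f(X+\sigma G)\ne Y].
\]
It thus suffices to show that $\mu(\Omega^c)\le\gamma$, and that $\E_\mu[\mathbf 1_\Omega|F-q|]\le\gamma$ for some $q\in\cP_p$ with coefficient norm at most $R$.

\emph{Case (a).} Fact~\ref{fact:slc} gives $\E\|X\|^2\le2d$ and $\mu(\Omega^c)\le\gamma$. Apply Lemma~\ref{lem:coeff} with $\nu=\mu$ and $t=1$.

\emph{Case (b).} Fact~\ref{fact:kls} gives $\Var\|X\|^2\le4Kd$, so $\mu(\Omega^c)\le\gamma$ by Chebyshev's inequality. Define
\[
\Psi(u)=\E_\mu e^{-u\|X\|^2/2},\qquad t=\frac1{\sqrt{Kd}},\qquad\nu(dx)=\frac{e^{-t\|x\|^2/2}}{\Psi(t)}\,\mu(dx).
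\]
An increasing and a decreasing function of $\|X\|$ have non-positive covariance, so $\E_\mu[\|X\|^2e^{-u\|X\|^2/2}]\le d\,\Psi(u)$. In particular, $\E_\nu\|X\|^2\le d$, and $\nu$ satisfies the hypotheses of Lemma~\ref{lem:coeff}.

We bound $\Psi(t)$ by the iteration of \citet{AS}. Fact~\ref{fact:kls}, applied to $e^{-u\|x\|^2/4}$, gives
\[
\Psi(u)-\Psi(u/2)^2\le\tfrac14Kd\,u^2\,\Psi(u).
\]
At $u=2^{-j}t$ this implies $\log\Psi(u)\le2\log\Psi(u/2)+\frac13 4^{-j}$. Since $2^j\log\Psi(2^{-j}t)\to-td/2$, iteration yields $\log\Psi(t)\le\frac23-\frac{td}2$. On $\Omega$ we therefore have
\[
\frac{d\mu}{d\nu}\le2e^{t(B^2-d)/2}=2e^{1/\sqrt\gamma}.
\]
The polynomial given by Lemma~\ref{lem:coeff} for $\nu$ satisfies
\[
\E_\mu[\mathbf 1_\Omega|F-q|]\le\big(2e^{1/\sqrt\gamma}\big)^{1/2}e^{-t\sigma^2p/8}\le\gamma,
\]
by the choice of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
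\emph{Privacy.} Each example is used once, in a Laplace mechanism calibrated to its worst-case $\ell_1$ sensitivity. Algorithm~\ref{alg:main} is therefore $\eps$-DP on every dataset, and even locally private.

\emph{Accuracy.} Given the past, $g_i$ is an unbiased subgradient of $\mathcal L$ at $v_i$, with second moment at most $T^2+8D_pT^2/\eps^2\le M^2$. Fact~\ref{fact:sgd} and Lemma~\ref{lem:comparator} give $\E\,\mathcal L(\bar v)\le2\,\OPT_\sigma+3\gamma$. For every real $z$ and $y\in\{\pm1\}$ we have $\Pr_\tau[\sgn(z-\tau)\ne y]\le|z-y|/2$. Hence $\E\err_P(h_j)\le\OPT_\sigma+3\gamma/2$.

Since $\OPT_\sigma+2\gamma\le1$, Markov's inequality shows that $\err_P(h_j)\le\OPT_\sigma+2\gamma$ with probability at least $\gamma/2$. One of the $k$ independent runs achieves this with probability at least $1-\beta/2$. By Bernstein's inequality, with probability at least $1-\beta/2$ every $e_j$ is within $\gamma$ of $\err_P(h_j)$. When both events hold, the output has error at most $\OPT_\sigma+4\gamma$.

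\emph{Cost.} We have $D_p\le(d+1)^p$, $B^2=O(d+p)$, $\sigma^{-2}\le p$ and $1/\gamma\le e^{O(p)}$. The algorithm thus uses $k(n_0+n_1)=(d+p)^{O(p)}\log^2(1/\beta)/\eps^2$ examples, and time polynomial in this number. To replace $1/\eps^2$ by $1/\eps$, run it with privacy parameter $1$ on a random $\eps/2$ fraction of the sample (Fact~\ref{fact:dp}).
\end{proof}

\section{Private Agnostic Learning Beyond Halfspaces}\label{sec:classes}

We now return to the unsmoothed benchmark $\OPT$. The \emph{surface area} of a classifier with positive set $A$ is $\mu^+(A)=\liminf_{t\downarrow0}(\mu(A_t)-\mu(A))/t$, where $A_t$ is the $t$-neighborhood of $A$.

\begin{theorem}[DP agnostic learners]\label{thm:classes}
Let $\Gamma\ge1$. The conclusion of Theorem~\ref{thm:smoothed} holds with $\OPT$ in place of $\OPT_\sigma$ for the following classes and degrees.
\begin{enumerate}
\item[(i)] Any class of surface area at most $\Gamma$, with $p=O(\Gamma^2\alpha^{-2}\log(1/\alpha))$ in case (a) and $p=O(\Gamma^2\alpha^{-5/2}\sqrt{d\log d})$ in case (b).
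\end{enumerate}
If $\mu$ is $\kappa$-conditioned and $\|\E_\mu X\|\le\sqrt d$, it also holds for:
\begin{enumerate}
\item[(ii)] intersections of $m\ge2$ halfspaces, with $p=O(\kappa\log m\cdot\alpha^{-2}\log(1/\alpha))$;
\item[(iii)] all convex sets, with $p=O(\kappa\sqrt d\cdot\alpha^{-2}\log(1/\alpha))$;
\item[(iv)] PTFs of degree $r$, with $p=\kappa\,(r/\alpha)^{O(r)}$.
\end{enumerate}
\end{theorem}

\subsection{Noise Sensitivity}

Let $X'$ be an independent draw from the law of $X$ given $Z=Z_{\sigma^2}$. Then $X'\sim\mu$, and we define $\NS_\sigma(f)=\Pr[f(X)\ne f(X')]$. For the Gaussian this is the usual noise sensitivity, up to reparametrization, and the second bound below goes back to \citet{Ledoux}.

\begin{lemma}\label{lem:ns}
For every classifier $f$, we have $\OPT_\sigma\le\err_P(f)+\NS_\sigma(f)$. If $\mu$ is log-concave and $A=\{f=1\}$, then $\NS_\sigma(f)\le3\sigma\,\mu^+(A)$.
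\end{lemma}

\begin{proof}
The value $f(X')$ is a randomized prediction of $Y$ from $Z$, and it errs with probability at most $\err_P(f)+\NS_\sigma(f)$. The best deterministic prediction from $Z$ does no worse, and its error is $\OPT_\sigma$.

For the second claim, the law $\mu^z$ of $X$ given $Z=z$ is $\sigma^{-2}$-strongly log-concave. By Fact~\ref{fact:slc},
\[
2\mu^z(A)\big(1-\mu^z(A)\big)\le\sqrt{2\pi}\,\sigma\,\liminf_{t\downarrow0}\frac{\mu^z(A_t)-\mu^z(A)}t .
\]
The left side averages to $\NS_\sigma(f)$, and the measures $\mu^z$ average to $\mu$. Apply Fatou's lemma along a sequence $t\downarrow0$ that attains $\mu^+(A)$.
\end{proof}

\subsection{Polyhedra and Convex Sets}

We next extend the Gaussian surface area bounds of \citet{Ball} and Nazarov (see \citealp{Nazarov,KOS}). The disjoint prisms in the proof are Nazarov's. We use the vector field $\nabla V$ where the Gaussian argument uses the radial field.

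\begin{lemma}\label{lem:surface}
Let $\mu$ be $\kappa$-conditioned, and let $A$ be an intersection of $m\ge2$ halfspaces with nonempty interior. Then $\mu^+(A)\le C\sqrt\kappa\,\min\{\sqrt{\log m},\,d^{1/4}\}$.
\end{lemma}

\begin{proof}
Let $S$ be the surface measure on $\partial A$ weighted by $e^{-V}$. Its total mass is $\Gamma=\mu^+(A)$. For $x$ in the relative interior of a facet with outer unit normal $w$, put $a(x)=\partial_wV(x)$.

The prisms $\{x+tw:t>0\}$ over different facets are disjoint, because $x$ is the point of $A$ nearest to $x+tw$. Also $V(x+tw)\le V(x)+ta(x)+\kappa t^2/2$. Hence
\[
\int J(a)\,dS\le1,\qquad\text{where}\quad J(a)=\int_0^\infty e^{-at-\kappa t^2/2}\,dt.
\]
Restricting to $t\le1/(a_++\sqrt\kappa)$ gives $J(a)\ge e^{-3/2}/(a_++\sqrt\kappa)$. The bound $e^{-at}\ge a_-t$ gives $J(a)\ge a_-/\kappa$. Therefore
\begin{equation}\label{eq:prism}
\int\frac{dS}{a_++\sqrt\kappa}\le5,\qquad\int a_-\,dS\le\kappa.
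\end{equation}

\emph{The bound in $m$.} For a unit vector $w$ and real $t$,
\[
1=\int e^{-V(x-tw)}\,dx\ge\E_\mu\,e^{t\,\partial_wV-\kappa t^2/2}.
\]
With $u=\sqrt{2\kappa\log m}$, the Chernoff bound gives $\mu(\partial_wV\ge u)\le1/m$. Consider the part of one facet on which $a>u+\sqrt\kappa$, and move it in direction $-w$ by any distance up to $1/\sqrt\kappa$. Along the way $\partial_wV\ge u>0$, so the density does not decrease. The swept region has $\mu$-measure at most $1/m$, so this part of the facet has $S$-measure at most $\sqrt\kappa/m$. By \eqref{eq:prism}, $S(a\le u+\sqrt\kappa)\le5(u+2\sqrt\kappa)$. Summing gives $\Gamma\le5u+11\sqrt\kappa$.

\emph{The bound in $d$.} Let $L=\Delta-\nabla V\cdot\nabla$. The divergence theorem for the field $e^{-V}\nabla V$ gives $\int a\,dS=\E_\mu[\mathbf 1_A\,LV]$. Since $\E\|\nabla V\|^2=\E\,\Delta V\le\kappa d$, Fact~\ref{fact:bochner} gives $\E(LV)^2\le2\kappa^2d$. Together with \eqref{eq:prism}, this yields $\int a_+\,dS\le\kappa(\sqrt{2d}+1)$. By Cauchy--Schwarz,
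\[
\Gamma^2\le\int\frac{dS}{a_++\sqrt\kappa}\cdot\int(a_++\sqrt\kappa)\,dS\le5\Big(\kappa(\sqrt{2d}+1)+\sqrt\kappa\,\Gamma\Big).
\]
As $\Gamma$ is finite, it follows that $\Gamma\le C\sqrt\kappa\,d^{1/4}$.
\end{proof}

\subsection{Polynomial Threshold Functions}

For PTFs we follow the Gaussian argument of \citet{DHK}, which compares the change in a polynomial with its distance from zero. It needs a dimension-free bound on gradients.

\begin{lemma}\label{lem:ptf}
Let $\mu$ be $\kappa$-conditioned and let $f=\sgn(q)$ with $\deg q=r\ge1$. Then $\NS_\sigma(f)\le Cr\tau^{1/r}+2r\kappa\sigma^2/\tau^2$ for every $\tau>0$.
\end{lemma}

\begin{proof}
Let $b_j=\E_\mu\|\nabla^jq\|_F^2$, and normalize $q$ so that $b_0=1$. For any polynomial $u$, Fact~\ref{fact:bochner} gives
\[
\E\|\nabla u\|^2=-\E[u\,Lu]\le(\E u^2)^{1/2}\big(\E\|\nabla^2u\|_F^2+\kappa\,\E\|\nabla u\|^2\big)^{1/2}.
\]
Summing over the entries $u$ of $\nabla^{j-1}q$ and using Cauchy--Schwarz, we get $b_j^2\le b_{j-1}(b_{j+1}+\kappa b_j)$. For $1\le j\le r$ this reads $b_j/b_{j-1}\le b_{j+1}/b_j+\kappa$. Since $b_{r+1}=0$, we conclude that $b_1\le r\kappa$.

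Fact~\ref{fact:slc} for the conditional law now gives $\E(q(X)-q(X'))^2=2\,\E\Var(q(X)\mid Z)\le2r\kappa\sigma^2$. If $f(X)\ne f(X')$, then $|q(X)|\le\tau$ or $|q(X)-q(X')|\ge\tau$. Fact~\ref{fact:cw} bounds the probability of the first event, and Markov's inequality bounds that of the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
By Lemma~\ref{lem:ns}, it suffices to choose $\sigma$ with $\NS_\sigma(f)\le\alpha/2$ for all $f\in\cC$, and to apply Theorem~\ref{thm:smoothed} with accuracy $\alpha/2$.

For (i), take $\sigma=\alpha/(6\Gamma)$. Part (ii) then follows from Lemma~\ref{lem:surface}; convex sets with empty interior are null and have zero noise sensitivity. For (iii), every other convex set is a limit in $L_1(\mu)$ of polytopes, and $|\NS_\sigma(f)-\NS_\sigma(g)|\le2\mu(f\ne g)$. The bound $\NS_\sigma\le C\sigma\sqrt\kappa\,d^{1/4}$ therefore passes from polytopes to all convex sets. For (iv), apply Lemma~\ref{lem:ptf} with $\tau=(\alpha/(4Cr))^r$ and $\sigma^2=\alpha\tau^2/(8r\kappa)$.
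\end{proof}

\section{Conclusion and Open Problems}

The surface area theory of agnostic learning extends from the Gaussian to all strongly log-concave marginals, with the same degree bound. On this family the monomials answer the basis question of \citet{RSS}, and they give efficient private learners for many classes beyond halfspaces.

The main remaining problem concerns general isotropic log-concave marginals. Theorem~\ref{thm:approx} fails for them, since under the Laplace distribution polynomials converge only at a logarithmic rate \citep[\S5]{Lubinsky}. Radial clipping gave us degree $\widetilde O(\sqrt d)$. Can a clipping region learned from the data reduce this to $\mathrm{polylog}(d)$? It would also be interesting to know whether PTFs admit the Gaussian degree $\widetilde O(r^2/\alpha^2)$ under well-conditioned marginals.

\appendix

\section{Other Related Work}

\paragraph{Approximation in high dimension.}
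\citet{BK} bound the risk of learning Lipschitz functions under a log-concave measure in terms of its polynomial approximation rate, and obtain minimax bounds when that rate matches the Gaussian one. Theorem~\ref{thm:approx}(ii) establishes the Gaussian rate for all strongly log-concave measures. The eigenvalue comparison of \citet{Milman} implies that \emph{some} space of dimension $D_p$ achieves the bound \eqref{eq:intro}. That space is spanned by eigenfunctions that depend on $\mu$, whereas $\cP_p$ can be used without knowing $\mu$. A monotone frequency whose limit is an order of vanishing is a classical device in unique continuation, due to Almgren and, for the heat equation, to \citet{Poon}.

\paragraph{Learning under structured marginals.}
\citet{BOW} extend learning by noise sensitivity to arbitrary product distributions. Recent non-private work treats multi-index models under log-concave marginals \citep{DKM}, constant-factor proper learning of a halfspace under log-concave marginals \citep{Zheng}, and proper learning of functions of halfspaces under the Gaussian \citep{TV}. These three papers concern concepts that depend on few directions.

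\section{Auxiliary Results}\label{app:aux}

\begin{fact}[\citealp{BL76,BakryLedoux}]\label{fact:slc}
Let $\nu$ be $\lambda$-strongly log-concave.
\begin{enumerate}
\item For locally Lipschitz $f\in L_2(\nu)$, $\Var_\nu f\le\lambda^{-1}\E_\nu\|\nabla f\|^2$. In particular, $\Cov(\nu)\preceq I/\lambda$.
\item For $1$-Lipschitz $f$ and $u>0$, $\nu(f\ge\E_\nu f+u)\le e^{-\lambda u^2/2}$.
\item For Borel $A$, $\nu^+(A)\ge\sqrt{2\lambda/\pi}\,\min\{\nu(A),1-\nu(A)\}$.
\end{enumerate}
\end{fact}

\begin{fact}[\citealp{Klartag}]\label{fact:kls}
For $d\ge2$ there is $K\ge1$ with $K=O(\log d)$ such that $\Var_\mu f\le K\,\E_\mu\|\nabla f\|^2$ for every isotropic log-concave $\mu$ on $\R^d$ and every locally Lipschitz $f\in L_2(\mu)$.
\end{fact}

\begin{fact}[Bochner's formula]\label{fact:bochner}
Let $e^{-V}$ be a probability density with Gaussian tails, where $V\in C^2$ has bounded Hessian, and let $L=\Delta-\nabla V\cdot\nabla$. If $u\in C^2$ and its derivatives up to order two grow at most polynomially, then under this density
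\[
\E(Lu)^2=\E\|\nabla^2u\|_F^2+\E\ip{\nabla^2V\,\nabla u}{\nabla u}.
\]
\end{fact}

\begin{fact}[\citealp{CW}]\label{fact:cw}
If $\mu$ is log-concave and $q$ has degree at most $r$ with $\E_\mu q^2=1$, then $\mu(|q|\le\tau)\le Cr\tau^{1/r}$ for all $\tau>0$.
\end{fact}

\begin{fact}[\citealp{NJLS}]\label{fact:sgd}
Let $\mathcal L$ be convex on the ball of radius $R$ about the origin. Run $n_0$ steps of projected stochastic subgradient descent from $0$ with step size $R/(M\sqrt{n_0})$, using unbiased subgradients of second moment at most $M^2$. The average iterate has expected excess loss at most $RM/\sqrt{n_0}$.
\end{fact}

An algorithm is \emph{$\eps$-DP} if replacing one example changes the probability of every set of outputs by a factor of at most $e^\eps$.

\begin{fact}[\citealp{DMNS,BBG}]\label{fact:dp}
Adding independent $\Lap(\Delta/\eps)$ noise to each coordinate of a function with $\ell_1$ sensitivity $\Delta$ is $\eps$-DP. Running a $1$-DP algorithm on a uniformly random subset that contains a fraction $\theta$ of the dataset is $\log(1+\theta(e-1))$-DP.
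\end{fact}

\end{document}
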